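\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lv}{\mathcal{L}v}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\out}{1_{\X\setminus\T}}

\begin{document}

\title{A Gambler's-Ruin Approach to Finite-Time Constrained Occupation Bounds for Continuous-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the three barrier-certificate bounds of Xue and Ong. They concern the probability that a stochastic differential equation (SDE) with locally Lipschitz coefficients spends a prescribed time in a compact target before a deadline and before leaving a bounded open safe set. We show that the two lower bounds are a single gambler's-ruin estimate: the certificate is stopped when it meets a rising floor, and every failing trajectory must meet that floor. This replaces two of the three exponentially weighted processes of the original proof. The third is retained and gives the upper bound in one line. No dynamics on the boundary of the safe set are introduced, and the only stochastic tool is Dynkin's formula with an occupation weight. All three bounds are obtained with their original constants, the upper bound without its sink condition.
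\end{abstract}

\section{Introduction}

Barrier certificates turn questions about the trajectories of a stochastic system into pointwise inequalities for one function \cite{kushner,prajna}. Most of them address whether some set is ever entered. A task that takes time to complete calls for more.

Take a mobile robot that recharges only while it is above a charging pad. Noise pushes it off the pad, so it may need several visits to fill its battery, and a collision ends the mission. The relevant quantity is the \emph{constrained occupation time}, the time accumulated in the target before safety is lost. Xue and Ong \cite{xueong} gave three certificates that bound the probability that this time reaches $K$ by a deadline $H$.

In this paper, we give a simpler proof of their three theorems in their setting: an SDE with locally Lipschitz coefficients, a bounded open safe set, a compact target inside it, and $0<K\le H<\infty$. Both lower bounds have the form $(y-\delta)/(c-\delta)$ with $\delta<c$. This is the chance that a gambler in a fair game, starting from fortune $y$, reaches $c$ before $\delta$. We prove them by that argument, with a ruin level that rises while the system is outside the target (Lemma~\ref{lem:ruin}). For a certificate $v$, state $X_t$ and occupation time $O_t$, the proofs run as follows.
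\begin{itemize}
\item \textbf{Dissipative Barriers (Upper Bound):} apply Dynkin's formula to $e^{\lambda O_t}v(X_t)$.
\item \textbf{Attractive Barriers I (Lower Bound):} apply the ruin lemma to $v(X_t)$ plus a function of time.
\item \textbf{Attractive Barriers II (Lower Bound):} apply the same lemma to $e^{\lambda O_t}v(X_t)$ plus a function of time.
\end{itemize}

\subsection*{Related Work}

Supermartingale bounds on exit probabilities go back to Kushner \cite{kushner} and became a verification method in \cite{prajna,steinhardt}. From this line of work we take two standard devices: stopping a certificate at a level set, and cancelling a constant drift with a function of time. The weight $e^{\lambda O_t}$ is the Feynman--Kac weight \cite{kac}. The stopping argument for gambler's ruin \cite{williams} and the comparison of a Lyapunov function with a scalar differential equation \cite{khalil} are textbook material.

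\noindent\textbf{Discrete-Time Systems.}
Xue, Wang and Ong \cite{discrete} bound the probability of visiting a target a given number of times while staying safe. They freeze the dynamics on exit and multiply the certificate by geometric weights.

\noindent\textbf{Continuous-Time Systems.}
Exit probabilities are bounded by comparison with a scalar diffusion in \cite{nilsson}. Conditions of the form $\Lv\ge\lambda v+\beta$ give finite-time reach-avoid bounds in \cite{framework,refined}, again through a frozen process. The closest work is \cite{xueong}, to which the problem, the certificates, their names and the three bounds are due. We know of no other proof of these bounds.

\noindent\textbf{Differences from the Original Proof.}
The proof in \cite{xueong} continues each unsafe trajectory as a frozen process, identifies the generator of that process, and proves that freezing preserves the occupation time. It then differentiates three weighted processes, with weights $e^{\lambda O_t}$, $e^{-\lambda(t-O_t)}$ and $e^{\lambda(2O_t-t)}$, and examines each in the target, outside it, and on the boundary. We keep only the first weight and never follow a trajectory past its exit. For the upper bound our argument is theirs, stopped earlier. The new step is the ruin lemma, which replaces both of their lower-bound arguments. In particular, the first lower bound needs only the ordinary Dynkin formula for $v$.

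\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the ruin lemma and the three theorems. Section~\ref{sec:ex} works two examples by hand, and Section~\ref{sec:concl} concludes. The Appendix derives the theorems.

\section{Preliminaries}
\label{sec:prelim}

This section describes the system and the one identity from stochastic calculus that we use.

\noindent\textbf{Notations:} We write $\overline{B}$, $\partial B$ and $1_B$ for the closure, boundary and indicator of $B$, and $s\wedge t$ for $\min\{s,t\}$. A dot denotes a time derivative, taken almost everywhere.

\subsection{Problem Statement}

Let the safe set $\X\subset\mathbb{R}^n$ be bounded and open, and let the target $\T\subset\X$ be compact. On a filtered probability space satisfying the usual conditions, consider
\begin{equation*}
dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\X,
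\end{equation*}
where $W$ is an $m$-dimensional Brownian motion and $f,\sigma$ are locally Lipschitz. We use the solution only up to $\tau_{safe}=\inf\{t:X_t\notin\X\}$, so it is continuous and stays in $\overline{\X}$. The constrained occupation time, written $O_\T(t)$ in \cite{xueong}, is
\begin{equation*}
O_t=\int_0^{t\wedge\tau_{safe}}1_\T(X_s)\,ds .
\end{equation*}

\begin{problem}
\label{prob}
For $0<K\le H<\infty$, bound the probability of the success event $S=\{O_H\ge K\}$ from above and below.
\end{problem}

We follow the system until the stopping time
\begin{equation*}
\tau=H\wedge\tau_{safe}\wedge\inf\{t:O_t\ge K\}.
\end{equation*}
Then $O_t\le t\wedge K$ for $t\le\tau$, and
\begin{align}
&\text{on } S: && O_\tau=K\le\tau\ \text{ and }\ X_\tau\in\T; \label{eq:succ}\\
&\text{off } S: && \tau=H\ \text{ or }\ X_\tau\in\partial\X. \label{eq:fail}
\end{align}
Indeed, on $S$ we have $O_{H\wedge\tau_{safe}}\ge K$, so $\tau$ is the first time that $O$ reaches $K$. If $X_\tau$ were outside the closed set $\T$, then $O$ would be constant just before $\tau$, a contradiction. Off $S$ we have $\tau=H\wedge\tau_{safe}$.

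\subsection{Infinitesimal Generator and Dynkin's Formula}

For $v\in C^2(\overline{\X})$, let $\Lv=\nabla v\cdot f+\frac12\operatorname{Tr}(\sigma^\top\nabla^2v\,\sigma)$.

\begin{definition}[Drift]
Let $(Y_t)_{t\le\tau}$ be bounded, continuous and adapted, with $Y_0$ deterministic. We say that $Y$ has \emph{drift} $A$ if $A$ is bounded and progressively measurable and, for every stopping time $\theta\le\tau$,
\begin{equation*}
\E[Y_\theta]=Y_0+\E\int_0^\theta A_t\,dt .
\end{equation*}
\end{definition}

Adding a Lipschitz function $g(t)$ to $Y_t$ adds $\dot g(t)$ to its drift.

\begin{proposition}[Dynkin's Formula]
\label{prop:dynkin}
For $v\in C^2(\overline{\X})$ and $a\ge0$, the process $e^{aO_t}v(X_t)$ has drift
\begin{equation*}
e^{aO_t}\,(\Lv+a1_\T v)(X_t).
\end{equation*}
In particular, $v(X_t)$ has drift $\Lv(X_t)$.
\end{proposition}

\begin{proof}
Since $dO_t=1_\T(X_t)\,dt$ before $\tau$, this is the $dt$ term in It\^o's formula \cite{oksendal}, which holds on $[0,\tau)$ and by continuity at $\tau$. The $dW_t$ term has the bounded integrand $e^{aO_t}(\nabla v^\top\sigma)(X_t)$, so its integral up to $\theta\le\tau\le H$ has mean zero.
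\end{proof}

\section{Bounds on the Finite-Time Constrained Occupation Probability}
\label{sec:main}

We now state the three solutions to Problem~\ref{prob}, numbered as in \cite{xueong}. The setting of Section~\ref{sec:prelim} is assumed throughout.

\subsection{Upper Bounds via Dissipative Barriers}

\noindent\textbf{Intuition for Theorem~\ref{thm:upper}.}
The nonnegative process $e^{\lambda O_t}v(X_t)$ ends at $e^{\lambda K}$ or higher on every successful trajectory. Its mean can grow only through $\beta$, which limits how likely success can be.

\begin{theorem}[Dissipative Barriers]
\label{thm:upper}
Let $\lambda>0$ and $\beta\ge0$, and let $v\in C^2(\overline{\X})$ be nonnegative with
\begin{enumerate}
\item \textbf{Drift:} $\Lv\le-\lambda v+\beta$ on $\T$, and $\Lv\le\beta$ on $\X\setminus\T$;
\item \textbf{Target:} $v\ge1$ on $\T$.
\end{enumerate}
Then
\begin{equation*}
\PP(O_H\ge K)\le e^{-\lambda K}\Big(v(x_0)+\frac{\beta}{\lambda}\big(e^{\lambda H}-1\big)\Big).
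\end{equation*}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The statement in \cite{xueong} also assumes the sink condition $\lambda v\le\beta$ on $\partial\X$, which is not needed.

\subsection{Lower Bounds via Attractive Barriers}

\noindent\textbf{Intuition for Lemma~\ref{lem:ruin}.}
Regard $Y$ as a gambler's fortune. Place under it a floor that starts at $\delta$, rests while the system is in the target, and grows at exponential rate $\lambda$ otherwise. While the fortune is above the floor, its drift is at least the speed of the floor, so the gap between them is a fair or favorable game. Failure closes the gap, and success leaves a gap of at most $c-\delta$.

\begin{lemma}[Ruin at a Rising Floor]
\label{lem:ruin}
Let $\lambda>0$ and $0\le\delta<c$. Suppose that $Y$ has drift $A$ and that
\begin{enumerate}
\item[(i)] $A_t\ge\lambda Y_t\,\out(X_t)$ whenever $t<\tau$ and $Y_t>\delta$;
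\item[(ii)] $Y_\tau\le c$ on $S$;
\item[(iii)] $Y_\tau\le\delta e^{\lambda(\tau-K)}$ off $S$.
\end{enumerate}
Then $\PP(S)\ge(Y_0-\delta)/(c-\delta)$.
\end{lemma}

\begin{proof}
Define the floor $h_t=\delta e^{\lambda(t-O_t)}\ge\delta$. Let $\theta$ be the first time in $[0,\tau]$ at which $Y_t\le h_t$, with $\theta=\tau$ if there is none. It is a stopping time, since $Y-h$ is continuous and adapted.

If there is such a time, then $Y_\theta-h_\theta\le0$. By (iii) and $O_\tau\le K$, this covers every trajectory off $S$. On the remaining trajectories, (ii) gives $Y_\theta-h_\theta\le c-\delta$.

Before $\theta$ we have $Y_t>h_t$, so (i) gives $A_t\ge\lambda h_t\out(X_t)=\dot h_t$. Therefore
\begin{equation*}
Y_0-\delta\le\E[Y_\theta-h_\theta]\le(c-\delta)\,\PP(S).
\end{equation*}
\end{proof}

\noindent\textbf{Intuition for Theorem~\ref{thm:lowerI}.}
Here the fortune is $v(X_t)$ itself, less a reserve $|\beta|(H-t)$ that pays for the negative drift still to come.

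\begin{theorem}[Attractive Barriers I]
\label{thm:lowerI}
Let $\lambda>0$, $\beta\le0$ and $M\ge0$, and let $v\in C^2(\overline{\X})$ satisfy $v\le M$ and
\begin{enumerate}
\item \textbf{Drift:} $\Lv\ge\beta$ on $\T$, and $\Lv\ge\lambda v+\beta$ on $\X\setminus\T$;
\item \textbf{Target:} $v\le1$ on $\T$;
\item \textbf{Sink:} $\lambda v+\beta\le0$ on $\partial\X$.
\end{enumerate}
If $\delta=Me^{-\lambda(H-K)}<1$, then
\begin{equation*}
\PP(O_H\ge K)\ge\frac{v(x_0)-|\beta|H-\delta}{1-\delta}.
\end{equation*}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Intuition for Theorem~\ref{thm:lowerII}.}
Now $v$ may decay inside the target, and the weight $e^{\lambda O_t}$ of Theorem~\ref{thm:upper} cancels that decay. Since $\beta\ge0$, the reserve becomes a loan. It is repaid by time $K$, the earliest moment at which success is possible.

\begin{theorem}[Attractive Barriers II]
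\label{thm:lowerII}
Let $\lambda>0$, $\beta\ge0$ and $M\ge0$, and let $v\in C^2(\overline{\X})$ satisfy $v\le M$ and
\begin{enumerate}
\item \textbf{Drift:} $\Lv\ge-\lambda v+\beta$ on $\T$, and $\Lv\ge\lambda v+\beta$ on $\X\setminus\T$;
\item \textbf{Target:} $v\le1$ on $\T$;
\item \textbf{Sink:} $\lambda v+\beta\le0$ on $\partial\X$.
\end{enumerate}
Put $\Gamma=\frac{\beta}{\lambda}(1-e^{-\lambda K})$. If $\delta_W=Me^{\lambda(2K-H)}<e^{\lambda K}$, then
\begin{equation*}
\PP(O_H\ge K)\ge\frac{v(x_0)+\Gamma-\delta_W}{e^{\lambda K}-\delta_W}.
\end{equation*}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The hypothesis $|v|\le M$ of \cite{xueong} implies ours. The following remark is not needed for the theorems, but shows how a floor differs from a weight.

\begin{remark}
\label{rem}
The argument ignores states below the floor, so the drift condition of Theorem~\ref{thm:lowerI} is needed only where $v>\delta$. It also uses only the monotonicity of $y\mapsto\lambda y$, whereas an exponential weight relies on linearity. Specifically, let $0\le\delta<1\wedge M$, and let $\alpha:[\delta,\infty)\to(0,\infty)$ be bounded, continuous and nondecreasing, with $\int_\delta^M dy/\alpha(y)\le H-K$. Suppose that $v\in C^2(\overline{\X})$ satisfies $v\le M$ everywhere, $v\le1$ on $\T$, $v\le\delta$ on $\partial\X$, and $\Lv\ge\alpha(v)\out$ wherever $v>\delta$. Then
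\begin{equation*}
\PP(S)\ge\frac{v(x_0)-\delta}{1-\delta}.
\end{equation*}
To see this, take $Y_t=v(X_t)$ and $h_t=\eta(t-O_t)$, where $\dot\eta=\alpha(\eta)$ and $\eta(0)=\delta$. The function $\eta$ increases and $\eta(H-K)\ge M$, so \eqref{eq:fail} gives $Y_\tau\le h_\tau$ off $S$. Above the floor, $\Lv(X_t)\ge\alpha(h_t)\out(X_t)=\dot h_t$. The proof of Lemma~\ref{lem:ruin} now applies with $c=1$.
\end{remark}

\section{Examples}
\label{sec:ex}

Both examples use the dynamics of \cite[Example~2]{xueong},
\begin{equation*}
dX_t=(X_t^3-5X_t)\,dt+X_t\,dW_t,
\end{equation*}
with $\X=(-1,1)$. Here $\mathcal{L}(x^2)=-(9-2x^2)x^2$.

\begin{example}
Let $\T=[0.1,0.5]$, $x_0=0.9$ and $K=1$. The function $v=100x^2$ satisfies $v\ge1$ on $\T$ and $\Lv\le-7v\le0$ on $\X$. Theorem~\ref{thm:upper} with $\lambda=7$ and $\beta=0$ gives $\PP(S)\le81e^{-7}<0.074$ for every $H\ge1$. This certificate violates the omitted sink condition.
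\end{example}

\begin{example}
Let $\T=[-\frac13,\frac13]$, $x_0=\frac12$ and $H=K+2$. The function $v=1-x^2$ vanishes on $\partial\X$ and satisfies $\Lv\ge9x^2v\ge0$. Theorem~\ref{thm:lowerI} with $\lambda=M=1$ and $\beta=0$ gives
\begin{equation*}
\PP(S)\ge\frac{3/4-e^{-2}}{1-e^{-2}}>0.71 .
\end{equation*}
Outside $\T$ we also have $\Lv\ge\frac79$. Remark~\ref{rem} with $\alpha\equiv\frac79$ and $\delta=0$ therefore gives $\PP(S)\ge0.75$ from the same $v$.
\end{example}

\section{Conclusion}
\label{sec:concl}

The three constrained occupation bounds of \cite{xueong} follow from Dynkin's formula with an occupation weight and one gambler's-ruin lemma, applied to the original SDE up to its exit from the safe set. The lemma also weakens the conditions on the first attractive certificate. We have not tested whether this improves certificates computed by semidefinite programming.

\section*{Appendix}

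\paragraph{\textbf{Proof of Theorem~\ref{thm:upper}}}
By \eqref{eq:succ}, the bounds on $v$, Proposition~\ref{prop:dynkin} with $a=\lambda$, and $O_t\le t$,
\begin{equation*}
e^{\lambda K}\PP(S)\le\E\big[e^{\lambda O_\tau}v(X_\tau)\big]\le v(x_0)+\beta\int_0^He^{\lambda t}\,dt .
\end{equation*}
\hfill$\blacksquare$

\paragraph{\textbf{Proof of Theorem~\ref{thm:lowerI}}}
Apply Lemma~\ref{lem:ruin} with $c=1$ and the given $\delta$ to
\begin{equation*}
Y_t=v(X_t)+\beta(H-t)\le v(X_t),
\end{equation*}
which starts at $v(x_0)-|\beta|H$. We check its three hypotheses.

(i) By Proposition~\ref{prop:dynkin} with $a=0$, the drift is
\begin{equation*}
\Lv(X_t)-\beta\ge\lambda v(X_t)\out(X_t)\ge\lambda Y_t\out(X_t).
\end{equation*}

(ii) On $S$, \eqref{eq:succ} gives $Y_\tau\le v(X_\tau)\le1$.

(iii) Off $S$, put $s=H-\tau$ and $y=\max\{v(X_\tau),0\}\le M$. By \eqref{eq:fail}, either $s=0$, or $X_\tau\in\partial\X$ and hence $\beta\le-\lambda y$. In both cases,
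\begin{equation*}
Y_\tau\le y(1-\lambda s)\le Me^{-\lambda s}=\delta e^{\lambda(\tau-K)}.
\end{equation*}
\hfill$\blacksquare$

\paragraph{\textbf{Proof of Theorem~\ref{thm:lowerII}}}
Let $g(t)=\frac{\beta}{\lambda}(1-e^{-\lambda(K-t)})$ for $t\le K$, and $g(t)=0$ for $t\ge K$. Then $0\le g\le\beta/\lambda$ and $\dot g+\beta\ge\lambda g$, where we take $\dot g(K)=0$. Apply Lemma~\ref{lem:ruin} with $c=e^{\lambda K}$ and $\delta=\delta_W$ to
\begin{equation*}
Y_t=e^{\lambda O_t}v(X_t)+g(t),
\end{equation*}
which starts at $v(x_0)+\Gamma$.

(i) The drift condition reads $\Lv+\lambda1_\T v\ge\lambda v\out+\beta$. By Proposition~\ref{prop:dynkin} with $a=\lambda$, and since $\beta e^{\lambda O_t}\ge\beta$,
\begin{align*}
A_t&\ge\lambda e^{\lambda O_t}v(X_t)\out(X_t)+\beta+\dot g(t)\\
&\ge\lambda Y_t\out(X_t).
\end{align*}

(ii) On $S$, \eqref{eq:succ} gives $g(\tau)=0$ and $Y_\tau=e^{\lambda K}v(X_\tau)\le e^{\lambda K}$.

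(iii) Off $S$, use \eqref{eq:fail}. If $\tau=H$, then $Y_\tau\le Me^{\lambda K}=\delta_We^{\lambda(H-K)}$. If $X_\tau\in\partial\X$, then $v(X_\tau)\le-\beta/\lambda\le0$, so $Y_\tau\le-\beta/\lambda+g(\tau)\le0$.
\hfill$\blacksquare$

\end{document}
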